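# Global Optimality of Projected Variable Smoothing from a Random Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected variable smoothing method is known to find approximate critical points of weakly convex problems. We ask how often it finds an approximate *global* solution of the NP-hard problem on which it was tested, the max dispersion problem over a ball. For any $N$ points and in any dimension $n$, a run of $\mathcal O(\epsilon^{-3})$ iterations from a uniformly random point attains a fraction $1-\epsilon$ of the optimal value with probability at least $(4N)^{-100/\epsilon^2}$. The probability is close to one when $n\gg\epsilon^{-2}\ln N$. We show that the order $\epsilon^{-2}$ of the exponent is sharp for the method, and that under Gap-ETH it is also the best possible in the running time of any algorithm. The proof extends the classical convex estimate for the gradient method to suprema of quadratics whose Hessians are multiples of the identity, of either sign.

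## 1 Introduction

This paper concerns the problem
$$
D^*:=\max_{x\in V\cap\mathcal B}D(x),\qquad D(x):=\min_{c\in\mathcal C}\sum_{i=1}^Nc_i\|x-u_i\|^2, \tag{1}
$$
where $V$ is a subspace of dimension $n\ge1$ of a Euclidean space $\mathcal H$, $\mathcal B$ is the closed unit ball, $u_1,\dots,u_N\in\mathcal H$, and $\mathcal C$ is a nonempty closed convex subset of the probability simplex $\Delta_N$. For $\mathcal C=\Delta_N$, this is the max dispersion problem, which is NP-hard [15]. Other sets $\mathcal C$ give its distributionally robust versions. A feasible point $x$ is called *$\epsilon$-optimal* if $D(x)\ge(1-\epsilon)D^*$.

López-Rivera, Pérez-Aros and Vilches [12] penalize the ball constraint and apply a projected version of the variable smoothing method of Böhm and Wright [5]. They do so directly and in a product space, and obtain approximate critical points when the iterates are bounded. This analysis was carried over to weighted distances in [11]. Xu, Li and Pong [16] proved that variable smoothing sequences converge to a critical point under a Kurdyka–Łojasiewicz assumption. None of these results compares the value reached with $D^*$, and criticality alone cannot do so. For instance, if the points are $\pm te_1,\dots,\pm te_n$ with $t>0$ small, the origin is a strict local maximizer of value $t^2$, while $D^*\ge(1-t)^2$.

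We therefore ask: *with what probability does the method, started at a random feasible point, reach an $\epsilon$-optimal point?* Starting close to a solution has probability exponentially small in $n$. Nevertheless, we prove that the worst-case answer is $N^{-\Theta(1/\epsilon^2)}$, with no dependence on the dimension. Moreover, a single run has ratio $1-\mathcal O(\sqrt{\ln N/n})$ with high probability. For comparison, the algorithms of Haines, Loeppky, Tseng and Wang [9] for the cube and of Wang and Xia [15] for the ball, which also allow weights, guarantee the ratio $\frac12-\mathcal O(\sqrt{\ln N/n})$.

The closest global results for first-order methods that we know of are those of Beck and Vaisbourd [4] and Carmon and Duchi [6]. They treat a single nonconvex quadratic with a ball constraint or a cubic regularizer, which are tractable problems. For the related negative perceptron with random data, Montanari, Zhong and Zhou [14] analyze a linear surrogate and report simulations suggesting that gradient descent does at least as well. Our main tool is a deterministic comparison with a linearized problem. It applies to variable smoothing because of the formula of [12] for the Moreau envelope of a supremum.

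Section 2 fixes the notation, and Sect. 3 proves the comparison estimate. Section 4 applies it to both algorithms of [12]. Section 5 states the matching lower bounds, whose proofs are in the Appendix. Section 6 concludes.

## 2 Preliminaries

We write $P_S$ and $d(\cdot,S)$ for the projection onto and the distance to a closed convex set $S$, and $t_+=\max\{t,0\}$. A function $g\colon\mathcal H\to\mathbb R$ is $\rho$-weakly convex if $g+\frac\rho2\|\cdot\|^2$ is convex. For $\mu>0$ with $2\rho\mu\le1$, its Moreau envelope is $g_\mu(x)=\min_y\{g(y)+\frac1{2\mu}\|x-y\|^2\}$, and the unique minimizer is $\operatorname{prox}_{\mu g}(x)$. We use three known facts.

**(F1)** The gradient $\nabla g_\mu=(\operatorname{Id}-\operatorname{prox}_{\mu g})/\mu$ is $1/\mu$-Lipschitz [5, Lemma 3.1].

**(F2)** Let $g=\max_{c\in\mathcal C}f_c$, where $\mathcal C$ is compact and convex, each $f_c$ is $\rho$-weakly convex, and $c\mapsto f_c(x)$ is concave and upper semicontinuous for every $x$. Then $g_\mu=\max_{c\in\mathcal C}(f_c)_\mu$ [12, Theorem 5.1].

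**(F3)** If $\xi$ is uniform on the unit sphere of $V$, $\|w\|\le1$ and $\delta>0$, then $\mathbb P(\langle\xi,w\rangle>\delta)\le e^{-n\delta^2/2}$ [2, Lemma 2.2].

An *isotropic quadratic* is a function $q(x)=\frac\sigma2\|x\|^2+\langle a,x\rangle+\beta$, with curvature $\sigma(q):=\sigma\in\mathbb R$. If $1+\mu\sigma>0$, then
$$
q_\mu=q-\frac{\mu}{2(1+\mu\sigma)}\|\nabla q\|^2, \tag{2}
$$
which is again isotropic. For $z\in\mathcal H$ and $r\ge0$, we set
$$
q[z,r]:=q(z)-\tfrac12\sigma(q)r^2 .
$$
For $q=\|\cdot-u\|^2$, this is the classical power of the point $u$ with respect to the sphere of center $z$ and radius $r$ (see [1]). Expanding $q$ around any point $x$ gives
$$
q[z,r]=q(x)+\langle\nabla q(x),z-x\rangle-\tfrac12\sigma(q)\big(r^2-\|x-z\|^2\big). \tag{3}
$$

## 3 Variable smoothing for suprema of isotropic quadratics

Let $F_1\le F_2\le\cdots$ be real functions on $\mathcal H$ such that $\nabla F_k$ is $L_k$-Lipschitz and
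$$
F_k(x)=\max_{q\in\mathcal Q_k}q(x)\quad\text{for all }x\in\mathcal H,
$$
where $\mathcal Q_k$ is a family of isotropic quadratics and the maximum is attained. By (F2) and (2), this structure is preserved by Moreau smoothing. Given $x_1\in V$ and $\gamma_k\in\,]0,1/L_k]$, consider
$$
x_{k+1}=P_V\big(x_k-\gamma_k\nabla F_k(x_k)\big),\qquad T_K:=\sum_{k=1}^K\gamma_k. \tag{4}
$$
When the functions $F_k$ coincide and all curvatures vanish, the next result is the usual estimate for the convex gradient method [3, Theorem 10.21], whose proof it extends.

**Theorem 3.1.** *Let $z\in V$, $r\ge\|x_1-z\|$ and $m\in\mathbb R$. Assume that, for every $k$,*
$$
\inf_VF_k\le m\qquad\text{and}\qquad q[z,r]\le m\ \text{ for all }q\in\mathcal Q_k .
$$
*Then, for all $K\ge1$,*
$$
F_K(x_{K+1})\le m+\frac{r^2}{2T_K}+\sum_{k=2}^K(F_k-F_{k-1})(x_k).
$$

*Proof.* Put $v_k=P_V\nabla F_k(x_k)$, so that $x_{k+1}=x_k-\gamma_kv_k$. Define
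$$
E_1=F_1(x_1)-m,\qquad E_{k+1}=E_k+F_k(x_{k+1})-F_k(x_k).
$$
The descent lemma and the monotonicity of $(F_k)$ give
$$
E_k-E_{k+1}\ge\frac{\gamma_k}2\|v_k\|^2,\qquad E_k\le F_k(x_k)-m. \tag{5}
$$
The assertion is equivalent to $E_{K+1}\le r^2/(2T_K)$. We may therefore assume $E_{K+1}>0$, in which case $E_k>0$ for all $k\le K+1$.

Fix $k\le K$, choose $q_k\in\mathcal Q_k$ with $q_k(x_k)=F_k(x_k)$, and put $\sigma_k=\sigma(q_k)$. Since $F_k-q_k$ is minimal at $x_k$, we have $\nabla q_k(x_k)=\nabla F_k(x_k)$. If $\sigma_k>0$, then
$$
m\ge\inf_VF_k\ge\min_Vq_k=F_k(x_k)-\frac{\|v_k\|^2}{2\sigma_k}.
$$
Hence $\sigma_kE_k\le\frac12\|v_k\|^2$, an inequality that is trivial when $\sigma_k\le0$. Together with (5), it yields
$$
1-\gamma_k\sigma_k\ge E_{k+1}/E_k>0. \tag{6}
$$

Now let $Z_k=\frac12(r^2-\|x_k-z\|^2)$. By (3) and (5),
$$
\langle v_k,x_k-z\rangle=F_k(x_k)-q_k[z,r]-\sigma_kZ_k\ge E_k-\sigma_kZ_k.
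$$
Using (5) again, we obtain
$$
Z_{k+1}=Z_k+\gamma_k\langle v_k,x_k-z\rangle-\frac{\gamma_k^2}2\|v_k\|^2\ge(1-\gamma_k\sigma_k)Z_k+\gamma_kE_{k+1}.
$$
If $Z_k\ge0$, this inequality and (6) give $Z_{k+1}/E_{k+1}\ge Z_k/E_k+\gamma_k$. Since $Z_1\ge0$, induction shows that $T_KE_{K+1}\le Z_{K+1}\le r^2/2$. ∎

**Remark 3.1.** For $r=\|x_1-z\|$, formula (3) reads $q[z,r]=q(x_1)+\langle\nabla q(x_1),z-x_1\rangle$. Thus, up to the smoothing error, the method reaches any level above the optimal value that is attained by the problem linearized at $x_1$. The point $z$ attaining that level may be arbitrarily far from $x_1$.

## 4 Application to max dispersion problems

### 4.1 The two algorithms

Throughout this section, $\lambda\ge8$, $C\in\,]0,1/4]$, $\alpha\in\,]0,1[$, $\mu_k=Ck^{-\alpha}$ and $x_1\in V\cap\mathcal B$. We put
$$
h=\tfrac\lambda2d^2(\cdot,\mathcal B),\quad F=h-D,\quad p_c=\sum_ic_i\|\cdot-u_i\|^2,\quad u_c=\sum_ic_iu_i,\quad R=\sqrt{D^*}.
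$$
Since $p_c(x)=p_c(u_c)+\|x-u_c\|^2$, the function $\sqrt D$ is $1$-Lipschitz.

The *direct algorithm* smooths the $2$-weakly convex function $g=-D$. By (F2) and (2), $g_\mu=-\min_{c\in\mathcal C}p_{c,\mu}$, where
$$
p_{c,\mu}(x)=p_c(u_c)+\frac{\|x-u_c\|^2}{1-2\mu}. \tag{7}
$$

The *product algorithm* works on the diagonal of $V^N$. It applies $h$ to the first component and smooths the $2$-weakly convex function $G(y_1,\dots,y_N)=-\min_{c\in\mathcal C}\sum_ic_i\|y_i-u_i\|^2$. By (F2), and by (2) in each component, $G_\mu(x,\dots,x)=-\min_{c\in\mathcal C}p_{c,\mu}(x)$, where now
$$
p_{c,\mu}(x)=\sum_i\frac{c_i}{1-2\mu c_i}\|x-u_i\|^2. \tag{8}
$$
For $\mathcal C=\Delta_N$, these are Algorithms 3 and 4 of [12].

In either case, let $D_\mu=\min_{c\in\mathcal C}p_{c,\mu}$. Both algorithms are then of the form (4), with
$$
F_k=h-D_{\mu_k},\qquad L_k=J(\lambda+1/\mu_k),\qquad\gamma_k=1/L_k .
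$$
Here $J=1$ for the direct algorithm, by (F1). For the product algorithm, $J=N$: restriction to the diagonal multiplies the Lipschitz constant by at most $N$, and projection onto the diagonal averages the $N$ components. We take the feasible point $\bar x_k=P_{\mathcal B}(x_k)$ as the output.

For $0\le\nu\le\mu\le1/4$, both (7) and (8) satisfy
$$
p_{c,0}=p_c,\qquad p_{c,\nu}\le p_{c,\mu}\le\frac{1-2\nu}{1-2\mu}\,p_{c,\nu},\qquad0<\sigma(p_{c,\mu})\le\frac2{1-2\mu}. \tag{9}
$$
In particular, $F_k\le F_{k+1}\le F$. The penalty is also a maximum of isotropic quadratics:
$$
h=\max_{s\in[0,1[}h_s,\qquad h_s(x)=\frac\lambda2\Big(s\|x\|^2-\frac s{1-s}\Big).
$$
The maximum is attained at $s=0$ if $x\in\mathcal B$, and at $s=1-1/\|x\|$ otherwise. Therefore Theorem 3.1 applies with $\mathcal Q_k=\{h_s-p_{c,\mu_k}:s\in[0,1[,\ c\in\mathcal C\}$.

### 4.2 A bound for every starting point

The first lemma bounds the iterates and the accumulated smoothing error.

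**Lemma 4.1.** *For all $k$, we have $d(x_k,\mathcal B)\le4R/(\lambda-4)$, $D(x_k)\le4D^*$ and $\|\nabla F_k(x_k)\|\le16R$. Moreover, for $1\le j\le K$,*
$$
\sum_{k=j+1}^K(F_k-F_{k-1})(x_k)+(F-F_K)(x_{K+1})\le16\mu_jD^*. \tag{10}
$$

*Proof.* If $c$ attains $D_\mu(x)$, then $\nabla D_\mu(x)=\nabla p_{c,\mu}(x)$. The quadratic $p_{c,\mu}$ is nonnegative with curvature at most $4$. Hence $\|\nabla D_\mu(x)\|^2\le8D_\mu(x)\le16D(x)$.

Let $t_k=d(x_k,\mathcal B)$, so that $\sqrt{D(x_k)}\le R+t_k$. We have $\gamma_k\lambda<1$ and
$$
x_{k+1}=(1-\gamma_k\lambda)x_k+\gamma_k\lambda\bar x_k+\gamma_kP_V\nabla D_{\mu_k}(x_k).
$$
It follows that $t_{k+1}\le(1-\gamma_k\lambda)t_k+4\gamma_k(R+t_k)$. By induction, $t_k\le4R/(\lambda-4)\le R$. Thus $D(x_k)\le4D^*$ and $\|\nabla F_k(x_k)\|\le\lambda t_k+8R\le16R$.

Finally, (9) gives $D_\mu-D_\nu\le\big(\frac1{1-2\mu}-\frac1{1-2\nu}\big)D$ for $\nu\le\mu$. By telescoping, the left side of (10) is at most $\big(\frac1{1-2\mu_j}-1\big)4D^*\le16\mu_jD^*$. ∎

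**Proposition 4.1.** *Let $z\in V$ and $r\ge\|x_1-z\|$ satisfy $\|z\|^2-r^2\le1$. Then, for all $K\ge1$,*
$$
D(\bar x_{K+1})\ge\min\{D^*,\,D(z)-r^2\}-\Big(4C+\frac1{2T_K}\Big)r^2-\Big(16C+\frac3\lambda\Big)D^*.
$$

*Proof.* The hypothesis gives $h_s[z,r]\le\frac\lambda2(s-\frac s{1-s})\le0$, and (9) gives $p_{c,\mu_k}[z,r]\ge D(z)-(1+4C)r^2$. Also, $\inf_VF_k\le\inf_VF\le-D^*$. Hence Theorem 3.1 applies with $m=4Cr^2-\min\{D^*,D(z)-r^2\}$. Together with (10), it yields
$$
F(x_{K+1})\le m+\frac{r^2}{2T_K}+16CD^*.
$$
To conclude, observe that for $x\in V$, $\bar x=P_{\mathcal B}(x)$ and $t=d(x,\mathcal B)$,
$$
-F(x)\le\big(\sqrt{D(\bar x)}+t\big)^2-\frac\lambda2t^2\le\frac\lambda{\lambda-2}D(\bar x)\le D(\bar x)+\frac3\lambda D^*. \qquad∎
$$

### 4.3 Random starting points

We can now answer the question of the Introduction.

**Theorem 4.1.** *Let $\epsilon\in\,]0,1/2]$, and assume that*
$$
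80C+\frac3\lambda+\frac8{T_K}\le\frac\epsilon2. \tag{11}
$$
*Run either algorithm from a point $x_1$ uniformly distributed in $V\cap\mathcal B$. Then the probability that $\bar x_k$ is $\epsilon$-optimal for all $k>K$ is at least*
$$
\max\Big\{(4N)^{-100/\epsilon^2},\ \ 1-(2N+2)e^{-n\epsilon^2/2048}\Big\}.
$$

*Proof.* Since $D(x)\ge\min_i\|x-P_Vu_i\|^2$ on $V$, the $N$ balls of radius $R$ centered at the points $P_Vu_i$ cover $V\cap\mathcal B$. Comparing volumes gives $R\ge N^{-1/n}$.

Let $x^*$ solve (1). Write $x^*=\|x^*\|w_0$ and $x^*-u_i=d_iw_i$, where $d_i\ge0$ and $w_0\in V$, $w_1,\dots,w_N$ are unit vectors. For $\delta>0$, let $\mathcal E_\delta$ be the set of all $y\in V\cap\mathcal B$ such that
$$
\|y\|^2\ge\tfrac12,\qquad\langle y,w_0\rangle\le\min\{\delta,\tfrac14\},\qquad|\langle y,w_i\rangle|\le\delta\quad(1\le i\le N).
$$
Put $\theta=\min\{1,\,2R,\,\epsilon R/(16\delta)\}$.

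*Step 1: every starting point $x_1=(1-\theta)x^*+\theta y$ with $y\in\mathcal E_\delta$ succeeds.* Define
$$
\beta=\langle y,w_0\rangle_+,\qquad y'=y-\beta w_0,\qquad z=x^*+2\theta y',\qquad r=2\theta\|y'\|\le4R.
$$
Since $\langle y',x^*\rangle\le0$, we have $\|z\|^2-r^2\le\|x^*\|^2\le1$. Moreover,
$$
\begin{aligned}
\|x_1-z\|^2-r^2&=\theta^2\big(\|y-x^*\|^2-4\langle y-x^*,y'\rangle\big)\\
&=\theta^2\big(\|x^*\|^2-3\|y\|^2+4\beta^2-2|\langle x^*,y\rangle|\big)\le\theta^2\big(1-\tfrac32+\tfrac14\big)<0 .
\end{aligned}
$$
So $(z,r)$ is admissible in Proposition 4.1. As $|\langle y',w_i\rangle|\le2\delta$, we also have
$$
\|z-u_i\|^2-r^2=d_i^2+4\theta d_i\langle y',w_i\rangle\ge d_i^2-\tfrac\epsilon2Rd_i .
$$
For $c\in\mathcal C$, both $R$ and $\sum_ic_id_i$ are at most $\sqrt{p_c(x^*)}$. Hence $p_c(z)-r^2\ge(1-\frac\epsilon2)p_c(x^*)$, and so $D(z)-r^2\ge(1-\frac\epsilon2)D^*$. Proposition 4.1, the bound $r^2\le16D^*$ and (11) now give $D(\bar x_k)\ge(1-\epsilon)D^*$ for all $k>K$.

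The set $(1-\theta)x^*+\theta\mathcal E_\delta$ is contained in $V\cap\mathcal B$. Thus the probability of success is at least $\theta^n\,\mathbb P(y\in\mathcal E_\delta)$, where $y$ is uniform in $V\cap\mathcal B$. Recall that $\xi=y/\|y\|$ is uniform on the sphere and independent of $\|y\|$, and that $\mathbb P(\|y\|^2<1/2)=2^{-n/2}$.

*Step 2: the first bound.* Take $\delta^2=2\ln(4N)/n$. By (F3), the event $\max_{1\le i\le N}|\langle\xi,w_i\rangle|\le\delta$ has probability at least $1/2$. It is invariant under $\xi\mapsto-\xi$, so its intersection with $\{\langle\xi,w_0\rangle\le0\}$ has probability at least $1/4$. Therefore
$$
\mathbb P(y\in\mathcal E_\delta)\ge\tfrac14(1-2^{-n/2})\ge\tfrac1{16}.
$$
Let $M=512\ln(4N)/\epsilon^2$, so that $(\epsilon/(16\delta))^2=n/M$. Using $R\ge N^{-1/n}$ and $t\ln t\ge-1/e$, we obtain
$$
\theta^n\ge\frac1N\min\{1,(n/M)^{n/2}\}\ge\frac1Ne^{-M/(2e)}\ge\frac1N(4N)^{-95/\epsilon^2}.
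$$
The first bound follows because $16N\le(4N)^2$.

*Step 3: the second bound.* We may assume $N\le2^n$, since the bound is negative otherwise. Then $R\ge1/2$, and the choice $\delta=\epsilon/32$ gives $\theta=1$. By (F3),
$$
\mathbb P(y\notin\mathcal E_\delta)\le(2N+1)e^{-n\delta^2/2}+2^{-n/2}\le(2N+2)e^{-n\epsilon^2/2048}. \qquad∎
$$

**Remark 4.1.** Take $\alpha=1/3$, $C=\epsilon/480$ and $\lambda=18/\epsilon$. Then $T_K\ge CK^{2/3}/(2J)$, so (11) holds after $K=\mathcal O(J^{3/2}\epsilon^{-3})$ iterations. For the direct algorithm, the parameters and the number of iterations depend on $\epsilon$ only. The constants have not been optimized, and the proximity operators are assumed to be evaluated exactly.

**Remark 4.2.** The ball cannot be replaced by a cube, even for $N=1$. Take $V=\mathbb R^n$, the constraint set $[-1,1]^n$ and $u_1=(\frac12,\dots,\frac12)$. The iteration then acts coordinatewise, and a coordinate that starts above $1/2$ stays above $1/2$. By Hoeffding's inequality, a uniform starting point has at least $n/8$ such coordinates with probability at least $1-e^{-n/32}$. In that case the ratio never exceeds $8/9$.

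### 4.4 Exact convergence

Wang and Xia [15, Theorem 3.1] showed that their convex relaxation is exact when the points lie in a half-space whose boundary contains the origin. Under the same condition, variable smoothing solves the penalized problem globally, and $C$ need not be small.

**Theorem 4.2.** *Let $\xi\in V$ satisfy $\langle\xi,u_i\rangle\le0$ for all $i$, and assume $\langle\xi,x_1\rangle>0$. Then $F(x_k)\to\inf_VF$ for both algorithms.*

*Proof.* By (7) and (8), every $q\in\mathcal Q_k$ has $\sigma(q)<\lambda$, and $\nabla q(0)$ is a nonnegative combination of the points $u_i$. For $q$ active at $x_k$,
$$
x_{k+1}=(1-\gamma_k\sigma(q))x_k-\gamma_kP_V\nabla q(0),\qquad1-\gamma_k\sigma(q)>0. \tag{12}
$$
Hence $\langle\xi,x_k\rangle>0$ for all $k$.

Fix $y\in V$ and $j\ge1$, and put $z=y+t\xi$ and $r^2=\|z\|^2-\|y\|^2$. For $t>0$ large enough,
$$
\|x_j-z\|^2-r^2=\|x_j-y\|^2-2t\langle\xi,x_j\rangle\le0 .
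$$
Moreover, $q[z,r]=q(y)+t\langle\nabla q(0),\xi\rangle\le F(y)$ for all $q\in\mathcal Q_k$. We apply Theorem 3.1 from the index $j$ onward, with $m=F(y)$. Since $T_K\to\infty$, inequality (10) gives $\limsup_kF(x_k)\le F(y)+16\mu_jD^*$. As $j$ and $y$ are arbitrary, the result follows. ∎

If $N<n$, there is a nonzero $\xi\in V$ orthogonal to all the points, so almost every starting point succeeds. If $N=n$, take $\xi$ orthogonal to $N-1$ of the points, with a suitable sign. Then, for almost every $x_1$, one of the starting points $\pm x_1$ succeeds. This parallels the two-start result of [4] for the trust region subproblem.

## 5 Optimality of the exponent

The next theorem shows that both bounds of Theorem 4.1 have the right order.

**Theorem 5.1.** *Let $\epsilon\in\,]0,1/22]$ and $N\ge\epsilon^{-4}$. There is an instance of (1) with $N$ points, $\mathcal C=\Delta_N$ and $n\ge\ln N/(4840\epsilon^2)$ such that, for $x_1$ uniform in $V\cap\mathcal B$,*
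$$
\mathbb P(\bar x_k\text{ is }\epsilon\text{-optimal for some }k)\le e^{-n/8}\le N^{-1/(40000\epsilon^2)}.
$$
*This holds for the direct algorithm with any parameters as in Sect. 4.1, and for the product algorithm whenever, in addition, $C\le1/(400n)$.*

For $\mathcal C=\Delta_N$, the proximity operator in the product algorithm has a closed form [12, Propositions 5.1 and 5.2]. By Theorem 4.1, independent restarts therefore find an $\epsilon$-optimal point with probability at least $2/3$ in $(4N)^{\mathcal O(1/\epsilon^2)}\operatorname{poly}(\dim\mathcal H)$ arithmetic operations and square roots.

To compare this with other algorithms, we use the randomized Gap Exponential Time Hypothesis [7, 13] in its bounded-occurrence form.

**Gap-ETH.** There exist $\eta,\kappa\in\,]0,1[$ and $B\in\mathbb N$ with the following property. Among 3-CNF formulas in $n$ variables, each occurring in at most $B$ clauses, no randomized algorithm running in time $\mathcal O(2^{\kappa n})$ distinguishes, with probability $2/3$, the satisfiable formulas from those in which every assignment violates at least $\eta n$ clauses.

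**Theorem 5.2.** *Assume Gap-ETH. There exist $\kappa_0,\epsilon_0>0$ such that, for each $\epsilon\in\,]0,\epsilon_0]$, no randomized algorithm finds an $\epsilon$-optimal point of (1) with probability $2/3$ in time $\mathcal O(S^{\kappa_0/\epsilon^2})$, where $\mathcal C=\Delta_N$ and $S$ is the size of the rational input.*

The proofs are given in Sects. A.2 and A.3.

## 6 Conclusions

On suprema of isotropic quadratics, projected variable smoothing satisfies a global estimate of the same form as in the convex case. For max dispersion over a ball, this estimate and a matching example determine the worst-case probability of success from a random start: it is $N^{-\Theta(1/\epsilon^2)}$ for small $\epsilon$ and $N\ge\epsilon^{-4}$. Under Gap-ETH, restarting this local method has the best possible running time up to the constant in the exponent. The dimension-free bound fails for the cube, and we do not know whether it holds for ellipsoids.

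## A Appendix

### A.1 A family of instances

Let $\Phi=\max_i\{\langle a_i,\cdot\rangle-\beta_i\}$ be a finite maximum on $\mathbb R^n$, with $\|a_i\|\le1$, $\beta_i\ge0$ and $\Phi\ge0$. We associate with $\Phi$ the instance with $\mathcal H=\mathbb R^{n+1}$, $V=\mathbb R^n\times\{0\}$, $\mathcal C$ the whole simplex, and the points
$$
\Big(a_i,\ \pm\sqrt{1-\|a_i\|^2+2\beta_i}\Big).
$$
Identifying $V$ with $\mathbb R^n$, we have
$$
D(x)=1+\|x\|^2-2\Phi(x)\quad\text{for all }x\in V. \tag{13}
$$
In particular, $D^*=2$ if $\Phi$ vanishes at a unit vector.

Let $n=bd$, and split the coordinates into $b$ blocks of size $d$. Let $\mathcal A$ be the set of vectors of $\frac1{2\sqrt d}\mathbb Z^n$ that have norm at most $1$ and are supported in a single block. For a box $Q=[-s,t]^n$ with $s,t>0$, define
$$
\ell_a(x)=\langle a,x\rangle-\max_{y\in Q}\langle a,y\rangle,\qquad\Phi_Q=\max_{a\in\mathcal A}\ell_a .
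$$
The function $\Phi_Q$ is nonnegative and vanishes on $Q$.

**Lemma A.1.** *We have $|\mathcal A|\le b\,12^d$. If $\Phi\ge\Phi_Q$, then every $x\in V\cap\mathcal B$ satisfies*
$$
\sqrt b\,(2-D(x))\ge1-\|x\|+d(x,Q)\ge1-\|P_Q(x)\|. \tag{14}
$$

*Proof.* A vector $j\in\mathbb Z^d$ with $\|j\|\le2\sqrt d$ has $\|j\|_1\le2d$. The number of such vectors is therefore at most $\sum_{j\in\mathbb Z^d}2^{2d-\|j\|_1}=12^d$.

Next, we show that $\Phi_Q(x)\ge d(x,Q)/(2\sqrt b)$. Assume that $w=x-P_Q(x)\neq0$, and let $w'$ be the restriction of $w$ to a block with $\|w'\|\ge\|w\|/\sqrt b$. Rounding the coordinates of $w'/\|w'\|$ toward zero gives a vector $a\in\mathcal A$ at distance at most $1/2$ from it. Each nonzero coordinate of $a$ has the sign of the corresponding coordinate of $w$, so $P_Q(x)$ maximizes $\langle a,\cdot\rangle$ over $Q$. Hence $\ell_a(x)=\langle a,w'\rangle\ge\|w'\|/2$, as claimed.

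Now (14) follows from (13), from $1-\|x\|^2\ge1-\|x\|\ge0$, and from the triangle inequality. ∎

### A.2 Proof of Theorem 5.1

Put $b=\lfloor(22\epsilon)^{-2}\rfloor$ and $d=\lfloor\log_{12}(N/(2b))\rfloor$. Since $N/(2b)\ge12\sqrt N$, we have $d\ge\frac15\ln N$. Also $b\ge1/(968\epsilon^2)$, so $n=bd\ge\ln N/(4840\epsilon^2)$.

Take $Q=[-\frac1{2\sqrt n},\frac1{\sqrt n}]^n$ and $\Phi=\Phi_Q$, repeating points so that there are exactly $N$. As $Q$ contains a unit vector, $D^*=2$. If $x\in V\cap\mathcal B$ has at least $n/4$ nonpositive coordinates, then $\|P_Q(x)\|^2\le13/16$. By (14),
$$
2-D(x)>\frac1{11\sqrt b}\ge2\epsilon,
$$
so $x$ is not $\epsilon$-optimal.

The coordinates of $x_1$ have independent uniform signs. By Hoeffding's inequality, fewer than $n/4$ of them are nonpositive with probability at most $e^{-n/8}$. It therefore suffices to prove that $(x_k)_l\le0$ implies $(x_{k+1})_l\le0$. Fix $l$ with $(x_k)_l\le0$. For a vector $y$, let $y^\circ$ be obtained by setting its $l$th coordinate to zero. Note that $a^\circ\in\mathcal A$ whenever $a\in\mathcal A$.

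*Direct algorithm.* The point $p=\operatorname{prox}_{\mu_kg}(x_k)$ lies in $V$, by uniqueness and the symmetry of the instance in the last coordinate. By (13), it minimizes
$$
y\in V\mapsto2\Phi(y)+\Big(\frac1{2\mu_k}-1\Big)\|y\|^2-\frac1{\mu_k}\langle x_k,y\rangle .
$$
We have $\Phi(p^\circ)\le\Phi(p)$, because $\ell_a(p^\circ)\le\ell_{a^\circ}(p)$ for all $a\in\mathcal A$. If $p_l>0$, then $p^\circ$ would have a strictly smaller value than $p$. So $p_l\le0$, and we conclude from
$$
x_{k+1}=\frac{\lambda\mu_k\bar x_k+p}{1+\lambda\mu_k}.
$$

*Product algorithm.* By Lemma 4.1, $\|x_{k+1}-x_k\|\le16\sqrt2\,C<\frac1{4\sqrt n}$. We may thus assume that $-\frac1{4\sqrt n}\le(x_k)_l\le0$.

Let $c$ minimize (8) at $x_k$, and suppose that $c_i>0$. Comparing the partial derivative of (8) in $c_i$ with the one corresponding to a nearest point, we get
$$
\|x_k-u_i\|^2\le(1-2C)^{-2}D(x_k)\le D(x_k)+96C<D(x_k)+\frac1{4n},
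$$
where we used $(1-2C)^{-2}\le1+12C$ and $D(x_k)\le8$. On the other hand, if $a=P_Vu_i$ had $a_l<0$, then
$$
\|x_k-u_i\|^2-D(x_k)\ge2\big(\ell_{a^\circ}(x_k)-\ell_a(x_k)\big)=2|a_l|\Big(\frac1{2\sqrt n}-|(x_k)_l|\Big)\ge\frac1{4n}.
$$
Hence $(u_i)_l\ge0$ whenever $c_i>0$, and (8) and (12) give $(x_{k+1})_l\le0$. ∎

### A.3 Proof of Theorem 5.2

We represent assignments by the vertices of a cube inscribed in the sphere, as in the hardness proof of Jones and McPartlon [10] for spherical discrepancy. We also use the standard device of grouping clauses into blocks (see, e.g., [8]).

Put $\zeta=(\eta/(5B))^2$ and $b=\lfloor(\zeta/(4\epsilon))^2\rfloor$, where $\epsilon\le\zeta/4$. Given a formula, delete tautologies and repeated literals, and add fewer than $b$ unused variables so that $n=bd$. For large $n$, every assignment of a negative instance violates more than $\frac45\eta n$ clauses.

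Let $Q=[-n^{-1/2},n^{-1/2}]^n$. For a clause $\chi$ with $|\chi|$ literals and sign vector $s_\chi\in\{0,\pm1\}^n$, define
$$
\varphi_\chi(x)=-\langle s_\chi,x\rangle-\frac{|\chi|-1}{\sqrt n}.
$$
At a vertex of $Q$, this equals $1/\sqrt n$ if $\chi$ is violated and is negative otherwise. Assign each clause to a block containing one of its variables, so that each block receives at most $Bd$ clauses. Let $\Phi$ be the maximum of $\Phi_Q$ and of all the functions
$$
\frac1{2B\sqrt d}\sum_{\chi\in I}\varphi_\chi,
$$
where $I$ is a set of clauses assigned to a single block. These functions are admissible in Sect. A.1, since $s=\sum_{\chi\in I}s_\chi$ satisfies $\|s\|^2\le\|s\|_\infty\|s\|_1\le3B^2d$. The instance has at most $2b(12^d+2^{Bd})$ points.

If the formula is satisfiable, then $D^*=2$, and every $\epsilon$-optimal point has $D(x)\ge2-\zeta/(2\sqrt b)$.

Conversely, suppose that a feasible $x$ has $D(x)\ge2-\zeta/\sqrt b$. Let $p=P_Q(x)$, and let $y$ be a vertex of $Q$ nearest to $p$. By (14), $\|x-p\|\le\zeta$ and $\|p\|\ge1-\zeta$. Thus
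$$
\|y-p\|^2=\sum_l\big(n^{-1/2}-|p_l|\big)^2\le1-\|p\|^2\le2\zeta,
$$
and so $\|x-y\|\le3\sqrt\zeta$. By (13), $\Phi(x)\le\zeta/(2\sqrt b)$. Summing over the blocks gives $\sum_\chi\varphi_\chi(x)_+\le B\zeta\sqrt n$. The number of clauses violated by $y$ is therefore
$$
\sqrt n\sum_\chi\varphi_\chi(y)_+\le\sqrt n\,\big(B\zeta\sqrt n+B\|x-y\|_1\big)\le4B\sqrt\zeta\,n=\tfrac45\eta n .
$$
Hence $D^*<2-\zeta/\sqrt b$ for negative instances.

An $\epsilon$-optimal point thus distinguishes the two cases. This remains true after rounding the coordinates of the points to $\mathcal O(\log n)$ bits, because the gap does not depend on $n$ and $\sqrt D$ changes by at most the largest displacement of a point.

For fixed $\epsilon$ and large $n$, the input has size $S=2^{\mathcal O(n/b)}$. The resulting test takes time $2^{\mathcal O((\kappa_0\epsilon^{-2}+1)n/b)}$, with implied constants depending only on $B$. Since $b\ge\zeta^2/(32\epsilon^2)$, this time is $\mathcal O(2^{\kappa n})$ when $\kappa_0$ and $\epsilon_0$ are small enough, contradicting Gap-ETH. ∎
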